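# The Difference of Code Lengths Between Two-Step Codes and Bayes Codes Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goto, Matsushima, and Hirasawa proved that, for a regular parametric class, a two-step code is almost surely longer than the Bayes code by a bounded amount. We determine what replaces this bound when regularity is dropped. For every class of memoryless or fixed-order Markov sources and every prior, some two-step code loses at most $2\log\log n+O(1)$ on every sequence. If a memoryless class contains the source, the loss is bounded in mean and is almost surely at most $2\log\log\log\log n+O(1)$. With ten or more letters, both coefficients are optimal in the almost sure sense. For memoryless classes on two letters the loss is bounded, and on three letters the sharp bound is $\log\log n+O(1)$. The $O(1)$ bound survives for singular memoryless models such as mixtures, at every source in the class and almost every memoryless source outside it.**

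***Index Terms*—Bayes code, minimum description length (MDL) principle, misspecification, set cover, singular model, universal coding.**

## I. Introduction

The minimum description length (MDL) principle [2] leads to a code with two steps. The encoder names one distribution from a model class and then encodes the data with it. The Bayes code uses the mixture of the whole class under a prior. The difference of their lengths is the price of naming a single distribution.

Goto, Matsushima, and Hirasawa [1, Theorem 5] showed that, for a parameter quantized at width $1/\sqrt n$, this difference eventually stays between two positive constants, almost surely. The source may lie outside the class. However, their Condition 2 requires a unique interior optimum, nonsingular information matrices that agree at the optimum, a unimodal likelihood, and a smooth positive prior. Mixtures and hidden Markov models violate these requirements. So does a typical curved family when it does not contain the source.

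For regular models, the cost of quantization has been studied in [3]–[7]. Miyamoto, Barron, and Takeuchi [8] treat nonexponential families by admitting codewords outside the class. For singular models, Watanabe [9] expanded the Bayes code length. Urdshals *et al.* [10] gave a two-part code whose redundancy has such an expansion, up to a term bounded in probability. To our knowledge, the pointwise and almost sure orders of the difference have not been determined for arbitrary classes when the codewords must belong to the class.

In this paper, we obtain the following bounds. The sharpness statements apply to every two-step code.

| Class and prior | Source | Upper bound | Sharpness |
|---|---|---|---|
| Any memoryless or fixed-order Markov class, any prior | Any | $2\log\log n+O(1)$ | Coefficient optimal a.s., 10 letters |
| Any ternary memoryless class, any prior | Any | $\log\log n+O(1)$ | Optimal a.s. up to $O(1)$ |
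| Any binary memoryless class, any prior | Any | $O(1)$ | |
| Any memoryless class, any prior | In the class | $2\log\log\log\log n+O(1)$ a.s. | Coefficient optimal a.s., 8 letters |
| Polynomial memoryless model, bounded prior density | In the class, or almost any memoryless source | $O(1)$ a.s. | |

The method is to view the design of a two-step code as a weighted set cover problem. Our random codebook is a version of those used in channel simulation [11], [12], combined with the usual logarithmic rounding of fractional covers [13]. The ternary bound uses a geometric rounding theorem [14]. The lower bounds with coefficient 2 adapt the construction of Pach and Tardos [15] for $\varepsilon$-nets. We make it act at many scales at once and realize it by likelihood functions.

## II. Preliminaries

The alphabet $\mathcal X$ has $a$ letters. Logarithms are natural, $\log^{(j)}$ is the $j$-fold iterated logarithm, and $|\cdot|$ is the Euclidean norm or the cardinality. The positive constants $c,C$ may change from line to line and never depend on $n$. A constant $C_a$ depends only on $a$.

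### A. The Codes

Let $\{P_\theta:\theta\in\Theta\}$ be a class of sources and $\Pi$ any probability measure on $\Theta$. The Bayes code has length
$$L_{\rm Bayes}(x^n)=-\log P_\Pi(x^n),\qquad P_\Pi(x^n)=\int P_\theta(x^n)\,d\Pi(\theta).$$
A *two-step code* for length $n$ is a countably supported function $w_n\ge0$ on $\Theta$ with $\sum w_n\le1$. Its length is
$$L_{\rm MDL}(x^n)=-\log\max_\theta w_n(\theta)P_\theta(x^n).$$
The code of [1] has this form. We study
$$\Delta(x^n)=L_{\rm MDL}(x^n)-L_{\rm Bayes}(x^n),$$
with $\Delta=-\infty$ when $P_\Pi(x^n)=0$.

Codes can be averaged. If a code enters an average with coefficient $\lambda$, the averaged code is longer than it by at most $\log(1/\lambda)$. Thus, at a cost of $\log2$, each code below can also retain the $O(1)$ upper bound of [1] wherever that bound applies.

### B. The Memoryless Model Class

A *memoryless class* is any nonempty compact subset $\Theta$ of the probability simplex on $\mathcal X$. Let $t=(t_i)$ be the vector of letter counts of $x^n$, called its type, and let $\hat p=t/n$. The *lack of fit* is
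$$\Lambda(x^n)=n\min_{\theta\in\Theta}D(\hat p\|\theta).$$
A minimizer is denoted by $\hat\theta$. We use the standard inequalities
$$\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le D(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}.\tag{1}$$

For the lower bounds we use natural parameters $\eta\in\mathcal V=\{v\in\mathbb R^a:\sum v_i=0\}$. Put $\psi(\eta)=\log\sum_i e^{\eta_i}$ and $\theta(\eta)_i=e^{\eta_i-\psi(\eta)}$. For $\eta,\eta'$ in a bounded set,
$$\log\frac{P_{\eta'}(x^n)}{P_\eta(x^n)}=\langle t-n\theta(\eta),\eta'-\eta\rangle-nB,\qquad c|\eta'-\eta|^2\le B\le|\eta'-\eta|^2.\tag{2}$$

### C. Probability Estimates

Let $t$ be the type of $m$ independent letters with law $p$, where $p$ ranges over a compact subset of the open simplex. Stirling's formula and (1) give
$$cm^{-(a-1)/2}e^{-C|t-mp|^2/m}\le\Pr(t)\le Cm^{-(a-1)/2}.\tag{3}$$
Suppose a ball $\mathcal B\subset\mathcal V$ has radius $r\ge C$ and lies within distance $\rho\le cm$ of the origin. Summing (3) gives
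$$\Pr\{t-mp\in\mathcal B\}\ge c(r/\sqrt m)^{a-1}e^{-C\rho^2/m}.\tag{4}$$

We also use Lévy's form of the Borel–Cantelli lemma: events $A_l\in\mathcal F_l$ occur infinitely often, almost surely on the set where $\sum_l\Pr(A_l|\mathcal F_{l-1})=\infty$.

For a memoryless class, $\Delta(x^n)$ depends only on the type. Under a memoryless source, statements about its limit superior therefore have probability 0 or 1, by the Hewitt–Savage law.

## III. Analysis for the General Model Class

### A. Essential Lemma (Replacing Integrals by Maxima)

*Lemma 1:* Let $\mu$ be a finite measure on a set $U$, and let $f_1,\dots,f_N\ge0$ be integrable. There is a finitely supported $w\ge0$ on $U$ such that
$$\max_\theta w(\theta)f_j(\theta)\ge\int f_j\,d\mu\quad(1\le j\le N),\tag{5}$$
and $\sum w\le4\mu(U)\log^2(4N)$.

*Proof:* Discard the functions with integral zero, and normalize so that $\mu(U)=\int f_j\,d\mu=1$. If $f_j(\theta)>N$ for some $\theta$, give that point weight $1/N$. This settles such functions at total cost at most 1.

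Let $\nu$ be the measure $d\mu(\theta)\,s^{-2}ds$ on $U\times[1/N,2]$. For each remaining $j$, put $A_j=\{(\theta,s):sf_j(\theta)\ge1\}$. Since $f_j\le N$,
$$\nu(A_j)=\int(f_j-\tfrac12)^+d\mu\ge\tfrac12,\qquad\int s\,d\nu=\log(2N).\tag{6}$$

Draw a Poisson process of intensity $\rho\nu$, where $\rho=2\log(4N)$. For each of its points $(\theta,s)$, add $s$ to the weight of $\theta$. The process misses some $A_j$ with probability at most $Ne^{-\rho/2}=1/4$. The added weight exceeds $2\rho\log(2N)$ with probability at most $1/2$. Some realization avoids both events. Its total weight is at most $1+4\log(4N)\log(2N)\le4\log^2(4N)$. □

### B. Main Results for the General Model Class

*Theorem 1:* Let the class and the prior be arbitrary.

i) Suppose each function $\theta\mapsto P_\theta(x^n)$, $x^n\in\mathcal X^n$, is a multiple of one of $N$ functions. Then some two-step code satisfies, for all $x^n$,
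$$\Delta(x^n)\le2\log\log(4N)+\log4.$$

ii) There is a random sequence of two-step codes, whose law depends only on the class and the prior, with the following property. Fix any source under which
$$\sup_\theta P_\theta(x^n)\le n^{O(1)}P_\Pi(x^n)\quad\text{a.s.}\tag{7}$$
Then almost every draw of the codes satisfies $\Delta(x^n)\le2\log\log n+O(1)$ a.s.

*Proof:* Part i) follows by normalizing the weights in Lemma 1.

For ii), take integers $b\ge1$ and $n\ge2$. Independently of the data, draw the above Poisson process with $\mu=\Pi$, $N=n^b$, and $\rho=4\log n$. Let $T$ be its total weight, and put $T_0=4\rho\log(2N)$. Since $e^{s/2}-1\le s$ on $[0,2]$, we have $Ee^{T/2}\le e^{T_0/4}$. Hence $\Pr\{T>T_0\}\le e^{-T_0/4}\le n^{-4}$.

Discard the process if $T>T_0$. Otherwise divide its weights by $b(b+1)T_0$. Summing over $b$ gives a two-step code.

Put $f(\theta)=P_\theta(x^n)/P_\Pi(x^n)$. If $f\le n^b$, then by (6) the process misses $\{sf(\theta)\ge1\}$ with probability at most $n^{-2}$. By the Borel–Cantelli lemma, for each $b$ there are only finitely many such misses and discards. Under (7), there is therefore a $b$ with $\Delta(x^n)\le\log(b(b+1)T_0)$ for all large $n$. Fubini's theorem completes the proof. □

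### C. Examples

*Example 1 (Markov Sources):* Take any subclass of the Markov sources with $S$ states and known initial state. The likelihood depends only on the transition counts, so $N\le(n+1)^{aS}$. For every prior, Theorem 1 gives $\Delta\le2\log\log n+O(1)$ on all sequences.

*Example 2 (Hidden Markov Sources):* Put the uniform prior on the $k$ free initial, transition, and emission probabilities. The likelihood is a polynomial of degree $2n$ in all these probabilities, with nonnegative coefficients. On $(1-1/n)\hat\theta+\Theta/n$, a set of prior mass $n^{-k}$, it is at least $(1-1/n)^{2n}$ times its maximum. Thus (7) holds for every source.

## IV. Analysis for the Memoryless Model Class

For memoryless classes, the sample size in Theorem 1 can be replaced by the lack of fit. Small alphabets also give smaller coefficients. Define
$$\kappa_2=0,\qquad\kappa_3=1,\qquad\kappa_a=2\quad(a\ge4).$$

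### A. Essential Lemma (Small Alphabets)

*Lemma 2:* In Lemma 1, let $U$ be a memoryless class with $a\in\{2,3\}$. Let the $f_j$ be likelihood functions of sequences of one length $n$. Then (5) can be achieved with $\sum w\le C\mu(U)(\log4N)^{\kappa_a}$, where $C$ is absolute.

*Proof:* See Appendix A. □

### B. Main Results for the Memoryless Model Class

*Theorem 2:* For every memoryless class, every prior, every $n$, and every $K\ge3$, some two-step code satisfies
$$\Delta(x^n)\le\kappa_a\log\log K+C_a\quad\text{whenever }\min\{\Lambda(x^n),n\}\le K.$$

*Proof:* See Appendix B. □

*Corollary 1:* For every memoryless class and every prior, one sequence of two-step codes has all of the following properties.

i) $\Delta(x^n)\le\kappa_a\log\log n+C_a$ for all $n\ge3$ and all $x^n$.

ii) Under every source in the class, $E\max\{\Delta(X^n),0\}\le C_a$ for all $n$.

iii) Under every source in the class, $\Delta(x^n)\le\kappa_a\log^{(4)}n+C_a$ for all large $n$, a.s.

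*Proof:* It suffices to find one code for each property and average the three. For i), take $K=n$.

If the source $p$ is in the class, (1) gives $\Lambda\le\sum_{i:p_i>0}(t_i-np_i)^2/(np_i)$. Hence $E\Lambda\le a-1$, and $\Lambda=O(\log\log n)$ a.s. by the law of the iterated logarithm.

For ii), average the codes for $K=3j$, $j\ge1$, with coefficients $1/(j(j+1))$. This gives $\Delta\le C_a+4\Lambda$. For iii), take $K=\max\{3,(\log\log n)^2\}$. □

## V. Analysis for the Singular Model Class

We next recover the $O(1)$ upper bound of [1] for memoryless classes that may have singular points.

### A. Assumptions

*Condition 1:* There is a closed, possibly empty, set $E\subset\Theta$ with the following properties.

i) Near each point of $\Theta\setminus E$, the set $\Theta$ is a $C^2$ submanifold, without boundary, of the open simplex.

ii) $\Pi\{\theta:\operatorname{dist}(\theta,E)\le\varepsilon\}=O(1/\log^2(1/\varepsilon))$ as $\varepsilon\to0$.

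### B. Example

*Example 3 (Polynomial Models):* Let $F$ be a polynomial map from a full-dimensional compact convex polytope into the simplex, with no coordinate identically zero. Let $\Theta$ be its image. Let $\Pi$ be induced by a density in $L^s$ for some $s>1$. This covers finite mixtures of product distributions and Bayesian networks with hidden variables, with bounded or Dirichlet priors.

The set $\Theta$ is semialgebraic, of some dimension $r$. The points where it is not locally an $r$-dimensional $C^2$ manifold lie in an algebraic set of dimension less than $r$ [16, Chs. 2 and 9]. Some polynomial $g_0$ therefore vanishes at these points but not on all of $\Theta$.

Put $g=g_0\prod_i\theta_i$ and $E=\Theta\cap\{g=0\}$. The polynomial $g\circ F$ is nonzero, so $\{|g\circ F|\le\varepsilon\}$ has volume $O(\varepsilon^\gamma)$ for some $\gamma>0$ [17]. Since $g$ is Lipschitz on the simplex, Hölder's inequality gives Condition 1.

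### C. Main Result for the Singular Model Class

*Theorem 3:* Under Condition 1, one sequence of two-step codes satisfies
$$\limsup_{n\to\infty}\Delta(x^n)<\infty\quad\text{a.s.}$$
under every source $p\in\Theta$ and under Lebesgue-almost every memoryless source $p$.

*Proof:* See Appendix C. □

The reason is that a shrinking neighborhood of $E$ has little prior mass. On that neighborhood, the code can afford the factor $\log^2n$ of Lemma 1.

## VI. Analysis of the Lower Bounds

### A. Three Letters

*Theorem 4:* Let $a=3$ and $\Theta=\{\theta:\theta_0\theta_1\theta_2=1/64\}$. Let $\Pi$ have a continuous positive density on this closed curve, and let the source be uniform and memoryless. There is a constant $C$ such that every sequence of two-step codes satisfies
$$\Delta(x^n)\ge\log\log n-C\quad\text{infinitely often, a.s.}$$

*Proof:* See Appendix D. □

This matches Corollary 1, i) up to a constant. The class is analytic and satisfies Condition 1 with $E=\emptyset$. Hence "almost every" in Theorem 3 cannot be replaced by "every."

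### B. Essential Lemma (A Configuration That Is Hard to Cover)

*Lemma 3:* Let $d$ be a sufficiently large integer and $R=R(d)=d^{5d}$. There is a set $\Phi_d$ in the unit ball of $\mathbb R^7$, with at most $R$ points at mutual distances at least $1/R$, that has the following property. For all weights $w\ge0$ on $\Phi_d$ with total at most $W$, some $q$ with $|q|\le R$ satisfies
$$\max_{\phi\in\Phi_d}w(\phi)e^{\langle q,\phi\rangle}\le\frac{17e^{12}W}{d^2}\cdot\frac1{|\Phi_d|}\sum_{\phi\in\Phi_d}e^{\langle q,\phi\rangle}.\tag{8}$$

*Proof:* See Appendix E. □

### C. Main Results for Larger Alphabets

*Theorem 5:*

i) Let $a\ge8$, and let $K\le n$ be sufficiently large. There are a memoryless class and a prior such that every two-step code has a sequence $x^n$ with $\Lambda(x^n)\le K$ and
$$\Delta(x^n)\ge2\log\log K-2\log^{(3)}K-C.$$

ii) Let $a\ge10$. There are a memoryless class, a prior, and a memoryless source with a unique closest point in the class, such that every sequence of two-step codes satisfies
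$$\limsup_{n\to\infty}\frac{\Delta(x^n)}{\log\log n}\ge2\quad\text{a.s.}$$

iii) Let $a\ge8$. There are a memoryless class and a prior such that, for every sequence of two-step codes and $\Pi$-almost every source in the class,
$$\limsup_{n\to\infty}\frac{\Delta(x^n)}{\log^{(4)}n}\ge2\quad\text{a.s.}$$

*Proof:* See Appendix F. □

In ii), closeness is measured by divergence from the source. The codes of Corollary 1 attain equality in ii) and iii).

## VII. Discussion

The two factors $\log N$ in Lemma 1 have different origins. One pays for the range of precisions at which the posterior may concentrate. The other pays for rounding a fractional cover to a codebook. Neither is needed for two letters, only the first is needed for three, and both are needed for large alphabets.

A fixed quantization width can be much worse. In Theorem 4, a grid of width $1/\sqrt n$ weighted as in [1] has weights $O(n^{-1/2})$. By (12) below, it loses at least $(1/4-o(1))\log n$ almost surely. The code of Corollary 1 loses at most $\log\log n+O(1)$ on the same data.

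Some questions remain open here. For $4\le a\le7$, the best coefficient in Corollary 1, i) is only shown to lie in $[1,2]$. We have not proved that Corollary 1, iii) is sharp for $3\le a\le7$. The classes in Theorem 5 are not manifolds, and smooth classes may admit a smaller coefficient. Finally, in Theorem 1, ii) the null set of bad codebooks may depend on the source.

## VIII. Conclusion

We have bounded the difference between two-step and Bayes code lengths without the regularity conditions of [1]. For memoryless classes on ten or more letters, the sharp almost sure rate is $2\log\log n$ in general, and $2\log^{(4)}n$ when the class contains the source. For polynomial models, the difference remains bounded above at every source in the class, including the singular ones.

## Appendix A
## The Proof of Lemma 2

*Three letters.* We use the following theorem of Chan, Grant, Könemann, and Sharpe [14], which refines Varadarajan's quasi-uniform sampling. Take finitely many points and finitely many half-spaces $h$ in $\mathbb R^3$, with costs $s_h>0$. Suppose that $z_h\ge0$ and $\sum_{h\ni y}z_h\ge1$ for every point $y$. Then some subfamily covers the points at cost at most $C\sum_hz_hs_h$, with $C$ absolute.

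Follow the proof of Lemma 1 up to (6). Represent the $j$th remaining sequence $x^n$ by the point $(t_1,t_2,\log\int P_\theta(x^n)d\mu)$. Then $(\theta,s)\in A_j$ exactly when this point lies in the half-space
$$\{(t_1,t_2,y):y\le\log s+(n-t_1-t_2)\log\theta_0+t_1\log\theta_1+t_2\log\theta_2\}.$$
If $\theta_i=0$, replace $\log\theta_i$ by a sufficiently negative number. This leaves the set of covered points unchanged.

Group the pairs $(\theta,s)$ according to the set of points they cover. From each group of positive measure, choose a pair whose cost $s$ is at most the $\nu$-average in the group. Let its $z_h$ be twice the measure of the group. By (6), this is a fractional cover of cost at most $2\log(2N)$. The quoted theorem gives the result.

*Two letters.* Identify $\theta$ and $\hat p$ with the probability of the letter 1. By splitting $\mu$ into two parts and using symmetry, we may assume $U\subset[0,1/2]$, at the cost of a constant factor.

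For each integer $j\ge0$, let $U_j=\{\theta\in U:j\le\sqrt{n\theta}\le j+1\}$. If $U_j\ne\emptyset$, give its minimum $l_j$ and its maximum $r_j$ the weight
$$W_j=\int\exp\{-\operatorname{dist}(\sqrt{n\theta},[j,j+1])^2\}\,d\mu(\theta).$$
The total weight is at most $C\mu(U)$.

For every $x^n$ and $\theta\in U_j$, we have $P_\theta\le e^8\max\{P_{l_j},P_{r_j}\}$. If $\hat p\notin[l_j,r_j]$, this follows from monotonicity of the likelihood. Otherwise it follows from (1), which gives $nD(\hat p\|r_j)\le8n(\sqrt{r_j}-\sqrt{\hat p})^2\le8$.

Let $\theta_+$ be the least point of $U\cap[\hat p,1]$, if there is one, and let $\theta_+\in U_j$. For $\theta\ge\theta_+$, the quantity $\log(P_{\theta_+}/P_\theta)$ is nonincreasing in $\hat p$. It is therefore at least $nD(\theta_+\|\theta)\ge(\sqrt{n\theta}-\sqrt{n\theta_+})^2$. Hence
$$\int_{\theta\ge\hat p}P_\theta\,d\mu\le W_jP_{\theta_+}\le e^8W_j\max\{P_{l_j},P_{r_j}\}.$$
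The same argument applies to $\theta\le\hat p$. Multiplying the weights by $2e^8$ gives (5). □

## Appendix B
## The Proof of Theorem 2

If $K\ge n$, apply Lemma 1 or 2 to all types. There are at most $(K+1)^a$ of them. Now let $K<n$, and consider only sequences with $\Lambda\le K$.

Put $R=\sqrt K$, $y(\theta)=(\sqrt{n\theta_i})_i$, and $y(x^n)=(\sqrt{t_i})_i$. By (1),
$$nD(\hat p\|\theta)\ge|y(x^n)-y(\theta)|^2.\tag{9}$$
Partition $\mathbb R^a$ into grid cubes $Q$ of side $R$. Let $d_Q(\theta)$ be the maximum-norm distance from $y(\theta)$ to $Q$, and put $U_Q=\{\theta\in\Theta:d_Q(\theta)\le2R\}$. Each $\theta$ belongs to at most $6^a$ of these sets. If $y(x^n)\in Q$, then $\hat\theta\in U_Q$ by (9).

Divide each $Q$ into $N=\lceil20K\rceil^a$ subcubes of side at most $\delta=1/(20R)$. From every subcube containing some $y(x^n)$, choose one such sequence as its representative.

Let $x$ have representative $x'$, with types $t$ and $t'$. We claim that, for some $\gamma>0$,
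$$e^{-a}\gamma P_\theta(x')\le P_\theta(x)\le e^a\gamma P_\theta(x')\qquad(\theta\in U_Q).\tag{10}$$
Suppose $t_i\ne t_i'$, and write $y_i=\sqrt{t_i}$. Then $1\le|t_i-t_i'|\le\delta(2y_i+\delta)$, so $y_i\ge9R$. On $U_Q$ we have $|\sqrt{n\theta_i}-y_i|\le3R\le y_i/3$. Thus $|\log(n\theta_i/t_i)|\le9R/y_i$, and
$$|t_i-t_i'|\,|\log(n\theta_i/t_i)|\le1.$$
This proves (10) with $\gamma=\prod_{i:t_i\ne t_i'}(t_i/n)^{t_i-t_i'}$.

*The integral over $U_Q$.* Apply Lemma 1 or 2 to $\Pi$ restricted to $U_Q$ and to the representatives in $Q$. By (10), the resulting weights $w_Q$ satisfy
$$\int_{U_Q}P_\theta(x)\,d\Pi\le e^{2a}\max_\theta w_Q(\theta)P_\theta(x)\qquad(y(x)\in Q).$$
Their total over all $Q$ is at most $C_a(\log K)^{\kappa_a}$.

*The remaining integral.* Let $\hat\theta$ and $\hat\theta'$ be maximum-likelihood points of $x$ and $x'$. Both lie in $U_Q$, so (10) gives $P_{\hat\theta}(x)\le e^{2a}P_{\hat\theta'}(x)$. Outside $U_Q$ we have $d_Q^2>4K$, and (9) gives
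$$P_\theta(x)\le e^{K-d_Q(\theta)^2}P_{\hat\theta}(x)\le e^{-K-d_Q(\theta)^2/2}P_{\hat\theta}(x).$$
Give $\hat\theta'$ the weight $e^{-K}\int e^{-d_Q^2/2}d\Pi$. This accounts for the remaining integral within a factor $e^{2a}$. The total over all representatives is at most
$$Ne^{-K}\sup_\theta\sum_Qe^{-d_Q(\theta)^2/2}\le C_a.$$

The sum $w$ of all these weights satisfies $P_\Pi(x)\le2e^{2a}\max_\theta w(\theta)P_\theta(x)$. Normalizing $w$ proves the theorem. □

## Appendix C
## The Proof of Theorem 3

Put $H_p(\theta)=-\sum_i p_i\log\theta_i$. We first show that each source in the statement has a point $\theta^*\in\Theta$ with $H_p(\theta^*)<\infty$ and
$$H_p(\theta)\ge H_p(\theta^*)+c|\theta-\theta^*|^2\qquad(\theta\in\Theta).$$
For $p\in\Theta$, this is Pinsker's inequality with $\theta^*=p$.

For almost every $p$, we use a standard argument from convex analysis. The function $M(p)=\max_\Theta\langle p,\log\theta\rangle$ is finite, convex, and homogeneous on $(0,\infty)^a$. By Alexandrov's theorem, it has a second-order expansion almost everywhere. By homogeneity, this also holds almost everywhere on the simplex. At such a point, with maximizer $\theta^*$, all small $h$ and all $\theta\in\Theta$ satisfy
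$$\langle p+h,\log\theta\rangle\le M(p)+\langle h,\log\theta^*\rangle+C|h|^2.$$
Take $h=\varepsilon(\theta-\theta^*)$ with a small fixed $\varepsilon$. Since $\langle\theta-\theta^*,\log\theta-\log\theta^*\rangle\ge|\theta-\theta^*|^2$, the required inequality follows. It is trivial if $\theta$ has a zero coordinate.

The code is the normalized sum of three systems of weights. Each has bounded total weight.

1. Take a maximal $n^{-1/2}$-separated subset of $\Theta$. Give each of its points $\bar\theta$ the weight $\int(1+\sqrt n|\bar\theta-\theta|)^{-a-1}d\Pi(\theta)$. Separation bounds the total.
2. Apply Lemma 1 to all types and to $\Pi$ restricted to $U_n=\{\operatorname{dist}(\theta,E)\le n^{-1/7}\}$. Condition 1, ii) bounds the total.
3. For each type, give weight $(n+1)^{-a}$ to a maximum-likelihood point.

Almost surely, $|\hat p_i-p_i|\le n^{-1/3}p_i$ for all $i$ and all large $n$. Then $H_{\hat p}$ lies between $(1\pm n^{-1/3})H_p$, so
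$$H_{\hat p}(\theta)-H_{\hat p}(\theta^*)\ge c|\theta-\theta^*|^2-Cn^{-1/3}.\tag{11}$$

Suppose $\theta^*\in E$. Outside $U_n$, (11) gives $P_\theta\le e^{-cn^{5/7}}P_{\hat\theta}$. The third system accounts for that part of $P_\Pi$, and the second accounts for the part in $U_n$.

Suppose $\theta^*\notin E$. By (11), $\hat\theta\to\theta^*$. In a chart at $\theta^*$, quadratic growth makes the Hessian of $H_p$ positive definite. Also $H_{\hat p}\to H_p$ in $C^2$ near $\theta^*$. On a fixed neighborhood, for large $n$, we obtain
$$c|\theta-\hat\theta|^2\le H_{\hat p}(\theta)-H_{\hat p}(\hat\theta)\le C|\theta-\hat\theta|^2.$$
By (11), the left inequality extends to all of $\Theta$. Choose a point $\bar\theta$ of the first system within $n^{-1/2}$ of $\hat\theta$. Then
$$P_\Pi\le P_{\hat\theta}\int e^{-cn|\theta-\hat\theta|^2}d\Pi\le Cw_n(\bar\theta)P_{\bar\theta}.$$
Thus $\Delta$ is eventually bounded above in both cases. □

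## Appendix D
## The Proof of Theorem 4

In natural parameters, the class is $\{\eta\in\mathcal V:\sum e^{\eta_i}=4\}$. This is a closed convex curve with positive curvature. Put $\tau=\tau_n=t-(n/3,n/3,n/3)$, so that $P_\eta(x^n)=4^{-n}e^{\langle\tau,\eta\rangle}$.

Let $\gamma\in[0,\pi]$ be the angle between $\tau$ and the outer normal at $\eta$. By positive curvature, $\langle\tau,\hat\eta-\eta\rangle$ lies between $c|\tau|\gamma^2$ and $C|\tau|\gamma^2$, where $\hat\eta$ maximizes the likelihood. Consequently,
$$\frac{P_\eta(x^n)}{P_\Pi(x^n)}\le C(1+|\tau|)^{1/2}e^{-c|\tau|\gamma^2}.\tag{12}$$

At time $n$, the values of $\tau$ lie in a translate of a fixed planar lattice. Assign mass $|\tau|^{-2}$ to each value with $1\le|\tau|\le\sqrt n$. The total mass is at least $c\log n$. Call such a value *covered* if $\Delta\le\log G$ there.

By (12), a codeword $\eta$ can cover $\tau$ only if $v|\tau|^{1/2}e^{-c|\tau|\gamma^2}\ge1$, where $v=CGw_n(\eta)$. Consider the annulus $r\le|\tau|<4r$ with $r=4^j$, $j\ge0$, and put $z=2v\sqrt r$. Covering requires $z\ge1$ and $\gamma\le C\sqrt{(\log z)/r}$. This sector contains at most $Cr^{3/2}(1+\log z)$ lattice points. Their mass is at most $Cv(1+\log z)/z$.

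Since $z$ doubles with $j$, one codeword covers mass at most $Cv$. The whole code therefore covers mass at most $CG$. Take $G=\varepsilon\log n$ with a small fixed $\varepsilon$. The uncovered mass is then at least $c\log n$.

For large $M$, define
$$Y=\sum_{\sqrt M<n\le M}|\tau_n|^{-2}\,\mathbf 1\{1\le|\tau_n|\le\sqrt n,\ \tau_n\text{ is uncovered}\}.$$
The lower bound in (3) gives $EY\ge c\log^2M$.

Let $g(\tau)=|\tau|^{-2}\mathbf 1\{1\le|\tau|\le\sqrt M\}$. The upper bound in (3) gives $E[g(\tau_{n+m})|X^n]\le C(\log M)/m$ for $n\ge0$ and $m\ge1$. Since $g\le1$ and $Y\le\sum_{n\le M}g(\tau_n)$, expanding the square gives $EY^2\le C\log^4M$.

Hence $\Pr\{Y>0\}\ge(EY)^2/EY^2\ge c$ for all large $M$. Uncovered values thus occur infinitely often with positive probability. By the Hewitt–Savage law, this probability is 1. □

## Appendix E
## The Proof of Lemma 3

All strings in this appendix belong to $\{0,1\}^d$. Let $\bar s$ denote the reversal of $s$, and put
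$$[s]=\sum_{i=1}^ds_id^{-i},\qquad\delta_k(s,x)=d^{2k+2}([s]-[x])^2.$$
If the first $k$ digits of $s$ and $x$ agree, then $\delta_k\le4$. Otherwise $\delta_k\ge d^2/4$.

An *element* is a triple $(k,s,z)$ with $1\le k\le d$. There are $d4^d$ elements. A *query* is a tuple $(x,y,j,r)$ with $1\le j\le d$, such that $x$ and $y$ agree in at least $d/2$ positions. Define
$$\ell=\delta_k(s,x)+\delta_{d+1-k}(\bar s,\bar y)+\delta_j(z,r).$$
The element *matches* the query if $s_{\le k}=x_{\le k}$, $s_{\ge k}=y_{\ge k}$, and $z_{\le j}=r_{\le j}$. Then $0\le\ell\le12$. Otherwise $\ell\ge d^2/4$. The first two conditions describe a set system of the Pach–Tardos type [15]. The third repeats it at $d$ scales.

*Embedding.* Write $\alpha=d^{2k+2}$, $\alpha'=d^{2(d+1-k)+2}$, and $\lambda=d^{2j+2}$. Set
$$\phi=-(\alpha[s]^2+\alpha'[\bar s]^2,\ \alpha[s],\ \alpha,\ \alpha'[\bar s],\ \alpha',\ [z]^2,\ [z]),$$
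$$q=(1,\ -2[x],\ [x]^2,\ -2[\bar y],\ [\bar y]^2,\ \lambda,\ -2\lambda[r]).$$
Then $\langle q,\phi\rangle=-\ell+\lambda[r]^2$, and the last term cancels in (8). Both norms are at most $M=3d^{2d+2}$. Distinct elements give vectors at distance at least $d^{-d}/2$. Dividing $\phi$ by $M$ and multiplying $q$ by $M$ gives the stated geometric bounds.

*Reduction to matching elements.* By scaling, assume $W=d^2/(17e^{12})$. Suppose (8) fails for every query. A query has at least $(d/2)2^{d-j}$ matching elements, so
$$\max we^{-\ell}>\omega_j,\qquad\omega_j=e^{-12}2^{-d-j-1}.$$
A nonmatching element contributes at most $d^2e^{-d^2/4}<\omega_d$. Thus every query has a matching element of weight at least $\omega_j$.

*Counting these elements.* Fix $j$ and the prefix $r_{\le j}$. Let $\mathcal H$ consist of the pairs $(k,s)$ for which $w(k,s,z)\ge\omega_j$ for some $z$ with this prefix. We claim that $|\mathcal H|>d2^d/4$.

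Suppose not. Let $\sigma_k$ flip the $k$th digit of $s$ if either $s$ or the flipped string, paired with $k$, belongs to $\mathcal H$. Otherwise let it fix $s$. Each $\sigma_k$ is a permutation of $\{0,1\}^d$.

Start from a uniformly random $y=s^0$, put $s^k=\sigma_k(s^{k-1})$, and let $x=s^d$. Every $s^k$ is uniform, so the expected number of flips is at most $2|\mathcal H|/2^d\le d/2$. Choose $y$ with at most $d/2$ flips. Then $(x,y,j,r)$ is a query.

If $(k,s,z)$ matches this query, then $x_k=y_k$, so step $k$ made no flip. Moreover, $s=s^k=s^{k-1}$. Hence $(k,s)\notin\mathcal H$. The query has no matching element of weight at least $\omega_j$, a contradiction. This proves the claim.

There are $2^j$ prefixes, so at least $d2^{d+j}/4$ elements have weight at least $\omega_j$. Since $\omega_{j+1}=\omega_j/2$,
$$\sum w\ge\sum_{j=1}^d\frac{\omega_j}2\cdot\frac{d2^{d+j}}4=\frac{d^2}{16e^{12}}>W.$$
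This contradiction proves the lemma. □

## Appendix F
## The Proof of Theorem 5

Extra letters can be given probability zero, so we use the smallest alphabet in each part.

All three parts use the following observation. Suppose a set of parameters, called a *cluster*, has prior mass $\pi$ and code weight at most $W$. Suppose it is split into equally probable parts indexed by $\Phi_d$. Apply Lemma 3 to the total weights of the parts, obtaining $q$. Suppose that, for some $b$, a sequence satisfies
$$\begin{aligned}\log P_\eta(x^n)&=b+\langle q,\phi\rangle+O(1)&&\text{on part }\phi,\\ \log P_\eta(x^n)&\le b-R+\log(W/d^2)&&\text{outside the cluster.}\end{aligned}\tag{13}$$
Let $\mathcal A\ge e^{-R}$ be the average of $e^{\langle q,\phi\rangle}$. Then $P_\Pi\ge c\pi e^b\mathcal A$, while $\max_\eta w_n(\eta)P_\eta\le CWd^{-2}e^b\mathcal A$. Therefore
$$\Delta(x^n)\ge2\log d-\log(W/\pi)-C.\tag{14}$$

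Below, $u$ is the uniform distribution. For $a=8$, we identify $\mathcal V$ isometrically with $\mathbb R^7$.

### A. Part i)

Take the largest $d$ with $R(d)\le K^{1/3}$. Use the class $\{\phi/\sqrt n:\phi\in\Phi_d\}$ with the uniform prior. It is one cluster, with $W=\pi=1$.

Since $R\le n^{1/3}$, there is a type with $|(t-nu)/\sqrt n-q|\le1$. By (2) with base point 0, it satisfies (13). By (1) and (2), it has $\Lambda\le CR^2\le K$. Now (14) and $d\ge c\log K/\log\log K$ give the claim.

### B. Part ii)

*Coordinates.* Let $a=10$, let the source be $u$, and put $\tau_n=t-nu$. Fix $\eta^0\in\mathcal V\setminus\{0\}$. The gradient of $\psi|_{\mathcal V}$ is nonzero there. Identify its orthogonal complement in $\mathcal V$ isometrically with $\mathbb R^7\times\mathbb R$.

For small $v$ in this complement and small $h$, the implicit function theorem gives a point $\eta(v,h)=\eta^0+v+O(|v|^2+|h|)$ with $\psi(\eta(v,h))=\psi(\eta^0)+h$. Thus
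$$\log\frac{P_{\eta(v,h)}(x^n)}{P_{\eta^0}(x^n)}=\langle\tau_n,v\rangle-nh+O\big(|\tau_n|(|v|^2+|h|)\big).\tag{15}$$

*The class.* Fix a large $d_0$. At stage $i\ge1$, put
$$d=3^id_0,\quad R=R(d),\quad\sigma=R^{-9},\quad S=R^{11},\quad A=R^{30},\quad m=R^{130}.$$
From one stage to the next, $R$ is at least cubed. Let $\mathcal G=[1,2]^7\cap\sigma\mathbb Z^7$. For $g\in\mathcal G$ and $\phi\in\Phi_d$, define
$$\xi(g,\phi)=A(2g,-|g|^2)+S(\phi,-\langle g,\phi\rangle).$$
Stage $i$ consists of the points $\eta(\xi(g,\phi)/\sqrt m,1/m)$. They share prior mass $1/(i(i+1))$ equally. Each $g$ defines a cluster.

The class consists of all stages together with $\eta^0$. It is compact. Since $D(u\|\theta(\eta))=\psi(\eta)-\log10$, its unique closest point to $u$ is $\eta^0$.

*Sequences with a large difference.* Fix a large stage $i$ and $m\le n\le2m$. Call $g$ *light at time $n$* if its cluster has code weight at most $W=2/|\mathcal G|$. At least half of the clusters are light. For a light $g$, let $q$ be given by Lemma 3.

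Write $Z=\tau_n/\sqrt m=(z,z_8,z_9)$, where $z\in\mathbb R^7$ and $z_9$ is the coordinate along the gradient. Consider the event
$$1\le z_8\le2,\qquad|z_9|\le1,\qquad|z-z_8g-q/S|\le1/S.\tag{16}$$
On this event $|Z|$ is bounded. For the point $(g',\phi)$ of stage $i$, the ratio (15) equals
$$\frac A{z_8}\big(|z|^2-|z-z_8g'|^2\big)+S\langle z-z_8g',\phi\rangle+O(1).$$
Let $b_0$ be the first term at $g'=g$. We have $|z-z_8g|\le\sigma/4$ and $b_0\ge A$. The ratio (15) now behaves as follows.

- For $g'=g$, it is $b_0+\langle q,\phi\rangle+O(1)$.
- For $g'\ne g$, it is at most $b_0-A\sigma^2/4+CS\le b_0-R^{12}/5$.
- At $\eta^0$ and at later stages, it is at most $C\sqrt m\,R^{-105}\le1$.
- At earlier stages, it is at most $C\sqrt m-m^{2/3}\le0$.

Since $W\ge R^{-64}$, (13) holds. By (14), the event (16) implies
$$\Delta\ge2\log d-\log(i(i+1))-C=(2-o(1))\log\log n.$$

*These sequences occur infinitely often.* In stage $i$, put $n_l=m+l\sigma^2m$ for $0\le l\le R^{18}$. Call trial $l\ge1$ *ready* if, at time $n_{l-1}$,
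$$5/4\le z_8\le7/4,\qquad|z_9|\le1/2,\qquad|z-z_8g|\le\sigma/2$$
for some $g$ that is light at time $n_l$. This bounded region contains at least $c\sigma^{-9}$ disjoint balls of radius $\sigma/20$. By (4), each trial is ready with probability at least $c$. Hence, with probability bounded away from zero, at least $cR^{18}$ trials of the stage are ready.

At a ready trial, the target (16) for time $n_l$ contains the ball of radius $1/(10S)$ about $(z_8g+q/S,z_8,z_9)$. Its center is within $\sigma$ of the current $Z$. Apply (4) to the next $\sigma^2m$ letters. The conditional probability of reaching the target is at least $c(S\sigma)^{-9}=cR^{-18}$.

With positive probability, infinitely many stages have at least $cR^{18}$ ready trials. On that event, the conditional probabilities have an infinite sum. Lévy's lemma and the Hewitt–Savage law prove ii).

### C. Part iii)

*The class.* Let $a=8$, and fix a large $i_0$. For $i\ge i_0$, let $d_i$ be the largest integer with $R_i=R(d_i)\le(\log i)^{1/4}$. Put $n_i=(i!)^2$. Then $\log d_i=(1+o(1))\log^{(4)}n_i$.

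The class is the compact set of all sums
$$\eta=\sum_{i\ge i_0}\frac{\phi_i}{i!},\qquad\phi_i\in\Phi_{d_i}.$$
Under $\Pi$, the $\phi_i$ are independent and uniform. If two expansions first differ at index $j$, their distance is at least $(1/R_j-2/j)/j!\ge1/(2R_jj!)$. This remains true if one expansion is truncated at or after index $j$.

At stage $i$, a cluster is specified by $(\phi_j)_{j<i}$, and its parts are indexed by $\phi_i$. It has prior mass $\pi_i\ge R_i^{-i}$ and center $\bar\eta=\sum_{j<i}\phi_j/j!$. Inside the cluster, $\sqrt{n_i}(\eta-\bar\eta)=\phi_i+O(1/i)$. Outside it, $\sqrt{n_i}|\eta-\bar\eta|\ge i/(2R_i)$.

*Sequences with a large difference.* Call the cluster *light* if its code weight at time $n_i$ is at most $W=\pi_i\log d_i$. For a light cluster, take $q$ from Lemma 3 and consider the event
$$\big|(t-n_i\theta(\bar\eta))/\sqrt{n_i}-q\big|\le1\quad\text{at time }n_i.\tag{17}$$
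By (2), on this event $\log(P_\eta/P_{\bar\eta})=\langle q,\phi_i\rangle+O(1)$ inside the cluster. Outside it, with $\rho=\sqrt{n_i}|\eta-\bar\eta|$, this ratio is at most $(R_i+1)\rho-c\rho^2\le-i^{3/2}$ for large $i$. Thus (13) holds, and
$$\Delta\ge2\log d_i-\log\log d_i-C=(2-o(1))\log^{(4)}n_i.$$

*These sequences occur infinitely often.* The clusters of stage $i$ that are not light have total prior mass at most $1/\log d_i$, which tends to zero. The fraction of stages $i\in(M,2M]$ at which the cluster of $\eta$ is light therefore tends to 1 in $\Pi$-probability. It does so almost surely along a subsequence. Hence, for $\Pi$-almost every $\eta$, the sum of $i^{-1/2}$ over its light stages diverges.

Fix such an $\eta$ as the source. We have $\sqrt{n_i}\,|\theta(\eta)-\theta(\bar\eta)|=O(1)$. By the law of the iterated logarithm, the centered counts of the first $n_{i-1}$ letters are $o(\sqrt{n_i})$ a.s.

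Apply (4) to the following $n_i-n_{i-1}$ letters. At every sufficiently large light stage, the conditional probability of (17) given $X^{n_{i-1}}$ is at least $ce^{-CR_i^2}\ge i^{-1/2}$. By Lévy's lemma, (17) occurs infinitely often a.s. □

## References

[1] M. Goto, T. Matsushima, and S. Hirasawa, "An analysis of the difference of code lengths between two-step codes based on MDL principle and Bayes codes," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[2] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, pp. 465–471, 1978.

[3] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Roy. Statist. Soc. B*, vol. 49, pp. 240–265, 1987.

[4] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[5] P. D. Grünwald, *The Minimum Description Length Principle*. Cambridge, MA: MIT Press, 2007.

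[6] A. Beirami and F. Fekri, "Results on the redundancy of universal compression for finite-length sequences," arXiv:1110.5710, 2011.

[7] E. Makalic and D. F. Schmidt, "Information geometry and asymptotic theory for SMML estimators," arXiv:2604.05241, 2026.

[8] K. Miyamoto, A. R. Barron, and J. Takeuchi, "Improved MDL estimators using fiber bundle of local exponential families for non-exponential families," arXiv:2311.03852, 2023.

[9] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge, U.K.: Cambridge Univ. Press, 2009.

[10] E. Urdshals, E. Lau, J. Hoogland, S. van Wingerden, and D. Murfet, "Compressibility measures complexity: Minimum description length meets singular learning theory," preprint, 2025.

[11] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inform. Theory*, vol. 56, pp. 438–449, 2010.

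[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6967–6978, 2018.

[13] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, pp. 383–390, 1975.

[14] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2012, pp. 1576–1585.

[15] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, vol. 26, pp. 645–658, 2013.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin, Germany: Springer, 1998.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.
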